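# Acceleration by a Speed Limit for Level-Bounded Composite Strong-Weak Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's accelerated proximal gradient method obtains its $\mathcal O(1/t^2)$ rate from friction: its momentum coefficient is about $1-\alpha/t$, with $\alpha\ge3$. We show that friction can be replaced by an upper bound $h_t$ on the length of the extrapolation step, a safeguard normally used to force inertial methods to converge. We consider the sum of a smooth $\beta$-strongly convex function and a $\rho$-weakly convex function, with $\beta\ge\rho\ge0$. We assume that the initial sublevel set lies within distance $D$ of a minimizer and that $(h_t)$ is nonincreasing. Without friction, the dimension-free worst-case error of the last iterate is $\mathcal O(1/t^2)$ if and only if $h_t$ has exact order $1/t$. Summable limits give only $\Theta(1/t)$. Whenever $(th_t)$ is nonincreasing, we determine the worst-case error up to logarithmic factors, for every $\alpha\ge0$. For $h_t=c/(t\sqrt{\log(t+1)})$, it is $t^{-p+o(1)}$ with $p=\max\{1,8c^2/(D^2+4c^2)\}$. The upper bounds come from a Lyapunov function that is logarithmic in the energy.

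**Keywords.** *Accelerated proximal gradient method, safeguarded inertia, Ravine method, Lyapunov analysis, worst-case rates, weakly convex function*

**MSC codes.** *90C25, 90C30, 65K05, 90C60*

## 1 Introduction

We study the problem

$$\min_{w\in\mathbb R^n}F(w)=f(w)+g(w),\tag{P}$$

where $f$ is smooth, $g$ is weakly convex, and the convexity of $f$ compensates for the nonconvexity of $g$.

Inertial methods go back to Gelfand and Tsetlin [10] and Polyak [19]. They extrapolate to $v_t=\zeta_t+\alpha_td_t$, where $d_t=\zeta_t-\zeta_{t-1}$, and combine this with a descent step. Nesterov [18] found coefficients that give the rate $\mathcal O(1/t^2)$, and Beck and Teboulle [9] extended this to composite problems. Su, Boyd and Candès [20] interpreted $\alpha_t\approx1-\alpha/t$ as vanishing friction. The rate is $o(1/t^2)$ for $\alpha>3$ [7] and $\mathcal O(t^{-2\alpha/3})$ for $0<\alpha<3$ [3]. Attouch and Cabot [5] treat general coefficients under conditions on their variation. Friction that depends on the velocity is studied in [4].

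Barik and Pattanaik [8] analyze Nesterov's proximal method NAPG$_\alpha$ for strongly convex $f$ and weakly convex $g$, with $\alpha\ge3$. Following Attouch and Fadili [6], they also obtain gradient estimates and transfer them to the Ravine method. Ushiyama [21] gives an accelerated method for this class that uses the convexity parameters.

A second line of work chooses $\alpha_t$ from the observed displacement. Alvarez and Attouch [2] introduced the condition $\sum_t\alpha_t\|d_t\|^2<\infty$, which can be enforced during the run by truncating $\alpha_t$; see also [14, 15, 17]. A common variant bounds $\alpha_t\|d_t\|$ by a summable sequence [16]. These safeguards guarantee convergence under suitable hypotheses. To our knowledge, it has not been determined which of them preserve acceleration, or whether a safeguard can produce acceleration by itself. The truncated coefficients may jump at every step, so the analyses of [5, 8] do not apply.

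We answer these questions for level-bounded problems. Fix $\alpha\ge0$, put $\bar\alpha_t=t/(t+\alpha)$, and let $(h_t)_{t\ge1}$ be a positive nonincreasing sequence, called the *speed limit*. Starting from $\zeta_0=\zeta_1\in\operatorname{dom}F$, consider

$$(\mathrm{SL}_\alpha)\quad\begin{cases}\min\Big\{\bar\alpha_t,\dfrac{h_t^2}{\|d_t\|^2}\Big\}\le\alpha_t\le\min\Big\{\bar\alpha_t,\dfrac{h_t}{\|d_t\|}\Big\},\\[2mm] v_t=\zeta_t+\alpha_td_t,\\ \zeta_{t+1}=\operatorname{Prox}_{\gamma g}(v_t-\gamma\nabla f(v_t)),\end{cases}$$

with $\alpha_t=\bar\alpha_t$ if $d_t=0$. The lower endpoint is the Alvarez–Attouch safeguard with budget $h_t^2$. The upper endpoint clips the extrapolation at length $h_t$. Our theorems hold for every choice between them. When $\alpha=0$ there is no friction: $\alpha_t=1$ whenever $\|d_t\|\le h_t$.

### 1.1 Contribution

The first three results assume the curvature condition (K) and the level bound (B) of Section 1.3. Worst cases are taken over all dimensions.

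- The limit $h_t=c/t$ gives $F(\zeta_t)-\min F=\mathcal O(1/t^2)$ for **every** $c>0$ and **every** $\alpha\ge0$ (Theorem 5). The method needs no function values, restarts, horizon or knowledge of $D$.
- For $\alpha=0$, the worst-case rate is $\mathcal O(1/t^2)$ if and only if $h_t\asymp1/t$. For any $\alpha$, a summable limit gives $\Theta(1/t)$, the order of the method without inertia (Theorem 9).
- If $(th_t)$ is nonincreasing, the worst-case error at $\zeta_N$ is, up to logarithmic factors and constants depending on $\alpha$ and $h_1/D$,
$$\frac{D^2}{\gamma}\min\Big\{\frac1N,\ \max_{1\le s<N}\frac1{s^2}\exp\Big(-\frac2{D^2}\Big(\sum_{s<t<N}h_t\Big)^2\Big)\Big\}$$
(Theorem 10). Every exponent between $1$ and $2$ occurs (Corollary 11).
- The iteration with $h_t=c/t$ also approaches stationarity when $F$ is nonconvex and bounded below (Theorem 12). For $\beta>\rho$ and $\alpha=0$, a suitably tuned geometric limit gives an accelerated linear rate (Theorem 13).

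Assumption (B) is stronger than the bound on $\|\zeta_1-\zeta^*\|$ that suffices for Nesterov's method. Remark 1 shows that the latter bound is not enough when $\alpha=0$. We have not optimized the numerical constants.

### 1.2 Paper organization

Section 2 constructs the Lyapunov function and proves the upper bounds. Section 3 gives the lower bounds and the worst-case rates. Section 4 concerns gradients, and Section 5 concerns the Ravine form and linear convergence.

### 1.3 Basic definitions and preliminaries

A function $g$ is $\rho$-weakly convex if $g+\frac\rho2\|\cdot\|^2$ is convex. Throughout, $g$ is proper, lower semicontinuous and $\rho$-weakly convex with $\rho\ge0$, and $\nabla f$ is $L$-Lipschitz. The step satisfies $0<\gamma\le1/L$ and $\gamma\rho<1$. We write

$$\lambda=\frac{\gamma}{1-\gamma\rho}\ge\gamma,\qquad P_\gamma(y)=\operatorname{Prox}_{\gamma g}(y-\gamma\nabla f(y)),\qquad G_\gamma(y)=\frac{y-P_\gamma(y)}\gamma,$$

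where $\operatorname{Prox}_{\gamma g}(y)$ minimizes $g+\frac1{2\gamma}\|\cdot-y\|^2$. Our two assumptions are the following.

**(K)** The function $f-\frac\beta2\|\cdot\|^2$ is convex for some $\beta\ge\rho$, and $F$ has a minimizer $\zeta^*$.

**(B)** For some $D>0$, every $w$ with $F(w)\le F(\zeta_1)$ satisfies $\|w-\zeta^*\|\le D$.

Condition (K) includes the usual convex case $\beta=\rho=0$. In the setting $\beta>\rho$ of [8], (B) always holds for some $D$.

**Definition 1.** Fix $L,\gamma,D,\alpha$, $(h_t)$ and a rule for choosing $\alpha_t$ in $(\mathrm{SL}_\alpha)$. For $N\ge2$, the *worst-case error* $\mathcal R_N$ is the supremum of $\gamma(F(\zeta_N)-F(\zeta^*))$ over all dimensions, problems and starting points satisfying (K) and (B). We also put

$$X_{s,N}=\frac1D\sum_{s<t<N}h_t.$$

The following descent inequality is standard; compare [8, 9].

**Lemma 1.** *Suppose that $f-\frac\beta2\|\cdot\|^2$ is convex for some $\beta\in\mathbb R$. If $x=P_\gamma(y)$, then for all $w$,*

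$$F(x)+\frac{\|x-w\|^2}{2\lambda}+\frac{\gamma^{-1}-L}2\|x-y\|^2\le F(w)+\frac{\gamma^{-1}-\beta}2\|y-w\|^2.\tag{1}$$

*In particular, under (K),*

$$\lambda F(x)+\tfrac12\|x-w\|^2\le\lambda F(w)+\tfrac12\|y-w\|^2.\tag{2}$$

*Proof.* The function $\Psi(z)=g(z)+f(y)+\langle\nabla f(y),z-y\rangle+\frac1{2\gamma}\|z-y\|^2$ is $\lambda^{-1}$-strongly convex and is minimized at $x$. Hence $\Psi(x)+\frac1{2\lambda}\|x-w\|^2\le\Psi(w)$. The curvature bounds on $f$ give

$$\tfrac{\gamma^{-1}-L}2\|z-y\|^2\le\Psi(z)-F(z)\le\tfrac{\gamma^{-1}-\beta}2\|z-y\|^2\qquad(z\in\operatorname{dom}g),$$

and (1) follows. Under (K) we have $\gamma^{-1}-\beta\le\lambda^{-1}$, which gives (2). □

## 2 Lyapunov analysis

Assume (K) and define

$$\xi_t=\lambda(F(\zeta_t)-F(\zeta^*)),\qquad E_t=\xi_t+\tfrac12\|\alpha_td_t\|^2,$$

$$\sigma_t=\tfrac12\|\zeta_t-\zeta^*\|^2,\qquad p_t=\langle\zeta^*-\zeta_t,d_t\rangle.$$

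The energy $E_t$ and the anchor $\sigma_t$ are classical tools [1, 2]. The additional fact we need is (6) below: the safeguard can remove momentum only by dissipating energy.

**Lemma 2.** *Assume (K). For $t\ge1$,*

$$E_{t+1}\le\xi_{t+1}+\tfrac12\|d_{t+1}\|^2\le E_t,\tag{3}$$

$$\sigma_t-\sigma_{t+1}\ge\alpha_tp_t+\xi_{t+1}-\tfrac12h_t^2,\tag{4}$$

$$\sigma_t-\sigma_{t+1}\ge p_{t+1}\ge\alpha_tp_t+2E_{t+1}-E_t-\tfrac32h_t^2,\tag{5}$$

$$h_{t+1}^2\log(1/\alpha_{t+1})\le E_t-E_{t+1}\quad\text{if }\alpha_{t+1}<\bar\alpha_{t+1}.\tag{6}$$

*If (B) also holds, then $\|\zeta_t-\zeta^*\|\le D$ for all $t$, and $E_t\le2D^2$ for $t\ge2$.*

*Proof.* Apply (2) with $y=v_t$. The choices $w=\zeta_t$ and $w=\zeta^*$ give (3) and (4), since $0<\alpha_t\le1$ and $\|\alpha_td_t\|\le h_t$ for all $t$.

The identity $\sigma_t-\sigma_{t+1}=p_{t+1}+\frac12\|d_{t+1}\|^2$ gives the first part of (5). Combined with (3) and (4), it yields

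$$p_{t+1}\ge\alpha_tp_t+2\xi_{t+1}-E_t-\tfrac12h_t^2.$$

The second part follows from $\xi_{t+1}\ge E_{t+1}-\frac12h_t^2$.

If $a=\alpha_{t+1}<\bar\alpha_{t+1}$, then $\|d_{t+1}\|^2\ge h_{t+1}^2/a$. By (3),

$$E_t-E_{t+1}\ge\tfrac12(1-a^2)\|d_{t+1}\|^2\ge h_{t+1}^2\sinh(\log(1/a)),$$

which implies (6).

Finally, $\xi_t\le E_t\le E_1=\xi_1$, so the iterates stay in the initial sublevel set. Put $r_t=\|\zeta_t-\zeta^*\|$. Since $v_1=\zeta_1$, inequality (2) gives $E_2\le\frac12(r_1^2-r_2^2)+\frac12(r_1+r_2)^2\le2D^2$. □

The next lemma is the central estimate. It shows that, while the energy is large compared with the squared speed limit, its decay is governed by the total permitted length.

**Lemma 3.** *Assume (K). Let $D>0$, $m\ge1$, $\eta=(5m)^{-4}$ and $1\le s<N$. Suppose that for $s<t\le N$,*

$$\|\zeta_t-\zeta^*\|\le D,\qquad E_t\le2D^2,\qquad h_t+\alpha D/t\le\eta\sqrt{E_t}.\tag{7}$$

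*Then, for every $b\in[1,m]$,*

$$E_N\le E_{s+1}\exp\big(1+2b^2-4bX_{s,N}\big).$$

*Proof.* Dividing lengths by $D$ and $\xi_t,E_t,\sigma_t,p_t$ by $D^2$ preserves (3)–(6). We may therefore take $D=1$. Set

$$\varepsilon=\frac1{20m^2},\qquad\kappa=1-3\varepsilon,\qquad\theta=1-4\varepsilon,\qquad A=\frac\theta b,\qquad B=\frac{A^2}{4\theta}.$$

Then $\frac4{5m}\le A\le1$, so $\varepsilon\ge\varepsilon A^2\ge20\eta$. Since $(1+\varepsilon)\theta\le\kappa$, it follows that

$$\varepsilon B\ge5\eta,\qquad\frac{2\eta^2}\kappa\le\varepsilon B,\qquad\frac{A^2/4+2\eta^2}\kappa\le B.\tag{8}$$

Put $y_t=(Ah_t-\alpha_tp_t)_+$ and define

$$\mathcal W(t)=\sigma_t+\frac{y_t^2}{2\kappa E_t}+B\log E_t.$$

Since $|\alpha_tp_t|\le h_t$, condition (7) gives

$$y_t^2\le4\eta^2E_t,\qquad h_t\le\sqrt2\,\eta\qquad(s<t\le N).\tag{9}$$

We claim that

$$\mathcal W(t+1)\le\mathcal W(t)-Ah_t\qquad(s<t<N).\tag{10}$$

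*Case 1: $E_{t+1}<(1-\varepsilon)E_t$.* The logarithmic term decreases by at least $\varepsilon B\ge5\eta$. By (4), $\sigma_{t+1}-\sigma_t\le h_t+\frac12h_t^2\le2h_t$. Using (9), we obtain

$$\mathcal W(t+1)-\mathcal W(t)+Ah_t\le3\sqrt2\,\eta+2\eta^2/\kappa-5\eta\le0.$$

*Case 2: $E_{t+1}\ge(1-\varepsilon)E_t$.* By (7),

$$\tfrac32h_t^2+\frac{\alpha Ah_{t+1}}{t+1}\le\tfrac32\Big(h_t+\frac\alpha t\Big)^2\le\varepsilon E_t.$$

Thus (5) gives

$$\sigma_t-\sigma_{t+1}\ge p_{t+1}\ge\alpha_tp_t+\kappa E_t+\frac{\alpha Ah_{t+1}}{t+1}.\tag{11}$$

Let $z=(Ah_t-\alpha_tp_t-\kappa E_t)_+$. Either $z=0$ or $y_t=z+\kappa E_t$, so $z^2\le y_t^2-2\kappa E_tz$. Also $\sigma_t-\sigma_{t+1}\ge Ah_t-z$ by (11). Hence

$$\sigma_{t+1}+\frac{z^2}{2\kappa E_t}\le\sigma_t+\frac{y_t^2}{2\kappa E_t}-Ah_t.\tag{12}$$

We next show that

$$y_{t+1}^2\le z^2+\tfrac12A^2(E_t-E_{t+1}).\tag{13}$$

Write $a=\alpha_{t+1}$, $p=p_{t+1}$ and $h=h_{t+1}$. We may assume $ap<Ah$, since otherwise $y_{t+1}=0$. By (11), $(Ah-p)_+\le z$. There are three possibilities.

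- If $p\le0$, then $ap\ge p$, so $y_{t+1}\le z$.
- If $p>0$ and $a=\bar\alpha_{t+1}$, then $p=ap\,(1+\frac\alpha{t+1})\le ap+\frac{\alpha Ah}{t+1}$. By (11), $ap\ge\alpha_tp_t+\kappa E_t$, and again $y_{t+1}\le z$.
- If $p>0$ and $a<\bar\alpha_{t+1}$, we use $u(Ah-u)_+\le A^2h^2/4$ for $u>0$ to get
$$y_{t+1}^2-(Ah-p)_+^2=\int_{ap}^{p}2u(Ah-u)_+\,\frac{du}u\le\frac{A^2h^2}2\log\frac1a.$$
Now (6) gives (13).

From (13), (9) and (8),

$$\begin{aligned}\frac{y_{t+1}^2}{2\kappa E_{t+1}}&=\frac{y_{t+1}^2}{2\kappa E_t}+\frac{y_{t+1}^2}{2\kappa E_{t+1}}\cdot\frac{E_t-E_{t+1}}{E_t}\\&\le\frac{z^2}{2\kappa E_t}+B\,\frac{E_t-E_{t+1}}{E_t}\le\frac{z^2}{2\kappa E_t}+B\log\frac{E_t}{E_{t+1}}.\end{aligned}$$

Together with (12), this proves (10).

Summing (10) and using (8) and (9), we find

$$AX_{s,N}\le\tfrac12+\varepsilon B+B\log(E_{s+1}/E_N).$$

Equivalently, $\log(E_{s+1}/E_N)\ge4bX_{s,N}-2b^2/\theta-\varepsilon$. The lemma follows because $2b^2/\theta=2b^2+8\varepsilon b^2/\theta\le2b^2+\frac12$. □

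**Theorem 4.** *Assume (K) and (B). For every $N\ge2$ and $m\ge1$, there is an $s\in\{1,\dots,N-1\}$ such that*

$$E_N\le(5m)^8\Big(h_s+\frac{(1+\alpha)D}s\Big)^2\min\Big\{1,\ \min_{1\le b\le m}e^{1+2b^2-4bX_{s,N}}\Big\}.\tag{14}$$

*Proof.* Call $t\ge2$ *high* if $h_t+\alpha D/t\le(5m)^{-4}\sqrt{E_t}$. If $N$ is not high, then (14) holds with $s=N-1$, because $X_{N-1,N}=0$.

Otherwise, let $s\ge1$ be the smallest index such that $s+1,\dots,N$ are all high. If $s\ge2$, then $s$ is not high, so

$$E_{s+1}\le E_s\le(5m)^8(h_s+\alpha D/s)^2.$$

If $s=1$, then $E_{s+1}\le2D^2$. In both cases, Lemma 2 shows that (7) holds. Lemma 3 and the inequality $E_N\le E_{s+1}$ give (14). □

**Theorem 5.** *Assume (K) and (B), and let $\alpha\ge0$. Suppose that $h_t\ge c/t$ for all $t$, where $c>0$, and put $m=\max\{1,D/(2c)\}$. Then, for $N\ge2$,*

$$\gamma(F(\zeta_N)-F(\zeta^*))\le E_N\le\frac{4e\,(5m)^8e^{2m^2}}{N^2}\Big(\max_{s<N}sh_s+(1+\alpha)D\Big)^2.$$

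*In particular, $h_t=c/t$ gives $\mathcal R_N=\mathcal O(1/N^2)$.*

*Proof.* We have $X_{s,N}\ge\frac cD\log\frac N{s+1}\ge0$. Hence $e^{-4mX_{s,N}}\le(s+1)^2/N^2\le4s^2/N^2$. Take $b=m$ in (14). □

**Lemma 6.** *Assume (K) and (B). If $h_t\le c/t$ for all $t$, then $E_N\le2(D+c)^2/N$ for $N\ge2$.*

*Proof.* By (3) and (4), for $t<N$,

$$E_N\le E_{t+1}\le\sigma_t-\sigma_{t+1}+Dh_t+h_t^2.$$

Average over the $\lfloor N/2\rfloor\ge N/3$ indices with $\lceil N/2\rceil\le t<N$. This gives $E_N\le\frac{3D^2}{2N}+\frac{2cD}N+\frac{4c^2}{N^2}$, which implies the claim. □

**Remark 1.** For $\alpha=0$, Theorem 5 fails if $D$ only bounds $\|\zeta_1-\zeta^*\|$. Let $N$ be large, $M=\lceil e^3\sqrt N\rceil$ and $\delta=c/M^2$. On $\mathbb R$, take $f=0$, $g(w)=\max\{-cw,\delta w\}$, $\gamma=1$ and $\zeta_1=-c$. Use the clipping rule with $h_t=c/t$.

Then $\zeta_2=0$, and by induction $d_{t+1}=h_t-\delta\ge h_{t+1}$ for $2\le t<M$. Thus $\zeta_M\ge c(\log M-2)$. Afterwards $\zeta_{t+1}\ge\zeta_t-h_t-\delta$, so

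$$\zeta_N\ge c(2\log M-\log N-4)\ge2c.$$

The error is therefore at least $2c^2/M^2$, which has order $1/N$.

## 3 Worst-case rates

The first example shows that a low speed limit slows the method down. It is a box problem whose descent path keeps turning into new coordinates. Separable functions with geometrically spaced scales were used in [12] to produce long gradient paths. Here the scales are fitted to $(h_t)$.

**Lemma 7.** *Let $\alpha\ge0$, $1\le s<N$, $X=X_{s,N}$ and $Y=X+\sqrt{X^2+4}$. If*

$$T\ge s^2\qquad\text{and}\qquad T\ge\sum_{s<t<N}e^{-YX_{s,t}},\tag{15}$$

*then*

$$\mathcal R_N\ge\frac{D^2e^{-XY}}{4e\,Y^2\,T}.\tag{16}$$

*In particular,*

$$\mathcal R_N\ge\frac{D^2e^{-2X^2}}{16e^3(X^2+2)\max\{s^2,N\}}.\tag{17}$$

*Proof.* Put $A=D/Y$ and define

$$T_{s+1}=T,\qquad T_{t+1}=T_t\exp\Big(\frac{h_t}A+\frac1{T_t}\Big)\quad(s<t<N),\qquad T_{N+1}=2T_N.$$

Then $T_t\ge Te^{YX_{s,t}}$ for $s<t\le N$, so $\sum_{s<t<N}1/T_t\le1$ by (15). Consequently,

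$$\log(T_N/T)\le XY+1.\tag{18}$$

Use coordinates $i=s+1,\dots,N+1$. With $T_{N+2}=\infty$, set

$$w_i=A\big(T_i^{-2}-T_{i+1}^{-2}\big)^{1/2},\qquad z_i=T_iw_i.$$

Since $1-u^{-2}\le2\log u$ for $u\ge1$, and $Y^2=2XY+4$, we have

$$\|z\|^2\le A^2\big(2\log(T_N/T)+2\big)\le A^2Y^2=D^2.$$

Let $f(x)=\langle w,x\rangle/\gamma$, let $g$ be the indicator function of $\prod_i[0,z_i]$, and start at $\zeta_1=z$. Conditions (K) and (B) hold with $\beta=\rho=0$ and $\zeta^*=0$.

A coordinate that has reached zero stays there, because its extrapolation and its gradient step are both nonpositive. By induction, $\zeta_t=(z-\tau_tw)_+$, where

$$\tau_0=\tau_1=0,\qquad\tau_{t+1}=\tau_t+\alpha_t(\tau_t-\tau_{t-1})+1.$$

As $\alpha_t\le1$, we have $\tau_{s+1}\le s(s+1)/2\le T_{s+1}$. Suppose that $\tau_t\le T_t$, where $s<t<N$. Then $(d_t)_i=-(\tau_t-\tau_{t-1})w_i$ for all $i\ge t$. Since $\sum_{i\ge t}w_i^2=A^2/T_t^2$, we get

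$$\alpha_t(\tau_t-\tau_{t-1})A/T_t\le\|\alpha_td_t\|\le h_t.$$

Thus $\tau_{t+1}\le T_t(1+h_t/A)+1\le T_{t+1}$. It follows that $\tau_N\le T_N$, and the last coordinate gives

$$\gamma F(\zeta_N)\ge w_{N+1}^2(T_{N+1}-T_N)=\frac{A^2}{4T_N}.$$

Now (18) proves (16). For (17), take $T=\max\{s^2,N\}$ and use

$$XY\le2X^2+2,\qquad Y^2\le4(X^2+2).\tag{19}$$

□

The second example shows that, without friction, a high speed limit leaves oscillations undamped.

**Lemma 8.** *If $\alpha=0$, then $\mathcal R_N\ge\frac12e^{-5}\min\{h_N^2,D^2/N\}$ for all sufficiently large $N$.*

*Proof.* Put

$$r=\min\{h_N,D/\sqrt N\},\qquad k=\Big\lceil\frac{(N-1)r}{2D}\Big\rceil,\qquad\omega=\frac{\pi k}{N-1}.$$

For large $N$ we have $\omega\le2/\sqrt N\le\pi/2$, and hence $\sin\omega\ge2\omega/\pi\ge r/D$.

On $\mathbb R$, take $g=0$, $f(x)=x^2\sin^2\omega/(2\gamma)$ and $\zeta_1=r/\sin\omega\le D$. For large $N$, $\nabla f$ is $L$-Lipschitz, and (K) and (B) hold. By (3), $\|d_t\|\le\sqrt{2E_1}=r\le h_t$ for $t\le N$, so $\alpha_t=1$. The recurrence $\zeta_{t+1}=\cos^2\omega\,(2\zeta_t-\zeta_{t-1})$ then gives

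$$\zeta_t=\zeta_1\cos^{t-1}\omega\,\cos((t-1)\omega).$$

Therefore $\gamma F(\zeta_N)\ge\frac12r^2(1-4/N)^{N-1}\ge\frac12e^{-5}r^2$ for large $N$. □

**Theorem 9.** *Let $(h_t)$ be positive and nonincreasing.*

*(i) If $\alpha=0$, then $\mathcal R_N=\mathcal O(1/N^2)$ if and only if $0<\inf_tth_t\le\sup_tth_t<\infty$. The condition $\inf_tth_t>0$ is necessary for every $\alpha\ge0$.*

*(ii) If $\sum_th_t<\infty$, then $\mathcal R_N=\Theta(1/N)$ for every $\alpha\ge0$.*

*(iii) If $\alpha=0$ and $h_t=ct^{-r}$ with $\frac12\le r\le1$, then $\mathcal R_N=\Theta(N^{-2r})$.*

*(iv) If $h_t=c/t$ with $c\le D/2$, then for every $\alpha\ge0$,*

$$\liminf_{N\to\infty}N^2\mathcal R_N\ge\frac{c^2}{12e^3}\,e^{D^2/(2c^2)}.$$

*Thus the exponential factor in Theorem 5 is sharp.*

*Proof.* (i) Sufficiency follows from Theorem 5. If $\sup_tth_t=\infty$ and $\alpha=0$, then $N^2\mathcal R_N$ is unbounded by Lemma 8.

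Suppose that $\inf_tth_t=0$. For any integer $k\ge2$, choose $s\ge k$ with $sh_s\le D/k$, and put $N=ks$. Then $X_{s,N}\le1$ and $s^2\ge N$. By (17), $N^2\mathcal R_N\ge k^2D^2/(48e^5)$. Since $k$ is arbitrary, $N^2\mathcal R_N$ is unbounded.

(ii) Use (17) with $s=1$ for the lower bound. Since $th_t\le\sum_jh_j$, Lemma 6 gives the upper bound.

(iii) Combine Theorem 5 and Lemma 8.

(iv) Take $s=\lceil Ne^{-D^2/(2c^2)}\rceil$ in (17). Then $X_{s,N}\to D/(2c)\ge1$ and $N^2/s^2\to e^{D^2/c^2}$. □

We now match the two bounds across the range between summable limits and $c/t$.

**Theorem 10.** *Let $\alpha\ge0$ and suppose that $(th_t)$ is nonincreasing. Define*

$$\Phi_N=\min\Big\{\frac1N,\ \max_{1\le s<N}\frac{e^{-2X_{s,N}^2}}{s^2}\Big\}.$$

*Then, for every $N\ge3$,*

$$\frac{D^2\,\Phi_N}{96e^3\log^2N}\ \le\ \mathcal R_N\ \le\ 5^8e^2\big(h_1+(1+\alpha)D\big)^2\,\Phi_N\log^4N.$$

*Proof.* Let $M_N$ be the maximum in the definition of $\Phi_N$. The choice $s=N-1$ shows that $M_N\ge N^{-2}$.

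*Upper bound.* Apply Theorem 4 with $m=\sqrt{\log N}$, and write $X=X_{s,N}$. The last factor in (14) is at most $e^{2-2\min\{X,m\}^2}$. For $X\le1$ this is immediate, and otherwise we take $b=\min\{X,m\}$. Moreover,

$$s^{-2}e^{-2\min\{X,m\}^2}\le\max\{M_N,N^{-2}\}=M_N.$$

Since $h_s\le h_1/s$, this proves the upper bound with $M_N$ in place of $\Phi_N$. Lemma 6 proves it with $1/N$ in place of $\Phi_N$.

*Lower bound.* Let $s$ attain $M_N$, and use the notation of Lemma 7. From $M_N\ge N^{-2}$ we get $X^2\le\log N$.

Put $S_t=\sum_{s<j<t}1/j$, and let $s<t<N$. Because $(jh_j)$ is nonincreasing, $X_{s,t}\ge(S_t/S_N)X$. We also have $t\le2se^{S_t}$ and $e^{S_N}\le N/s$. Hence

$$te^{-YX_{s,t}}\le2s\exp\Big(\frac{S_t}{S_N}(S_N-XY)\Big)\le2\max\{s,Ne^{-XY}\}.$$

Dividing by $t$ and summing shows that $T=2\log N\cdot\max\{s^2,Ne^{-XY}\}$ satisfies (15). By (16) and (19),

$$\mathcal R_N\ge\frac{D^2}{8eY^2\log N\,\max\{s^2e^{XY},N\}}\ge\frac{D^2\,\Phi_N}{32e^3(X^2+2)\log N}.$$

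Finally, $X^2+2\le3\log N$. □

**Corollary 11.** *Let $\alpha\ge0$ and $h_t=c/(t\sqrt{\log(t+1)})$. Then*

$$\mathcal R_N=N^{-p+o(1)},\qquad p=\max\Big\{1,\frac{8c^2}{D^2+4c^2}\Big\}.$$

*In particular, the exponent exceeds $1$ exactly when $c>D/2$.*

*Proof.* Put $U=\sqrt{\log N}$, $u=\sqrt{\log s}$ and $k=8c^2/D^2$. Comparison with an integral gives $X_{s,N}=\frac{2c}D(U-u)+\mathcal O(1)$, uniformly in $s<N$. The admissible values of $u$ have bounded gaps in $[0,U]$. Therefore

$$-\log M_N=\min_{0\le u\le U}\{2u^2+k(U-u)^2\}+\mathcal O(U)=\frac{2k}{2+k}U^2+\mathcal O(U).$$

Apply Theorem 10. □

## 4 Convergence of gradient

The limit $h_t=c/t$ gives gradient estimates like those of [8]. Since it is square summable, it also keeps its usual role as a safeguard when (K) fails. Other methods that cover both convex and nonconvex problems appear in [11, 13]. They use additional proximal steps or function comparisons.

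**Theorem 12.** *Let $h_t=c/t$ with $c>0$, and let $\alpha\ge0$.*

*(i) Under (K) and (B), $\|G_\gamma(v_t)\|=\mathcal O(1/t)$. If also $\gamma<1/L$, then $\min_{t\le N}\|G_\gamma(v_t)\|^2=\mathcal O(1/N^3)$.*

*(ii) Without (K) or (B), if $F$ is bounded below, then*

$$\sum_{t\ge2}\operatorname{dist}^2(0,\partial F(\zeta_t))<\infty,$$

*where $\partial$ is the Fréchet subdifferential.*

*Proof.* In both cases, $\gamma\|G_\gamma(v_t)\|\le\|d_{t+1}\|+h_t$.

(i) The first estimate follows from (3) and Theorem 5. Keeping the third term in (1) gives

$$E_t-E_{t+1}\ge\tfrac12\lambda\gamma(1-\gamma L)\|G_\gamma(v_t)\|^2.$$

Sum over $\lceil N/2\rceil\le t\le N$ and apply Theorem 5 again.

(ii) Inequality (1), with $\beta=-L$, $y=v_t$ and $w=\zeta_t$, gives

$$F(\zeta_{t+1})+\frac{\|d_{t+1}\|^2}{2\lambda}\le F(\zeta_t)+\frac{h_t^2}\gamma.$$

Hence $\sum_t\|d_t\|^2<\infty$, and so $\sum_t\|G_\gamma(v_t)\|^2<\infty$. The vector $G_\gamma(v_t)+\nabla f(\zeta_{t+1})-\nabla f(v_t)$ belongs to $\partial F(\zeta_{t+1})$ and has norm at most $2\|G_\gamma(v_t)\|$. □

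## 5 Ravine method

As in [6, 8], the substitution $u_t=\zeta_{t+1}$ puts the iteration in Ravine form. For $\alpha=0$ and the clipping rule, it reads

$$\begin{cases}u_t=v_t-\gamma G_\gamma(v_t),\\[1mm] v_{t+1}=u_t+\min\Big\{1,\dfrac{h_{t+1}}{\|u_t-u_{t-1}\|}\Big\}(u_t-u_{t-1}).\end{cases}$$

Thus $h_t$ is the largest permitted ravine step. On the strongly convex class of [8], shrinking it geometrically gives a linear rate with square-root dependence on the condition number.

**Theorem 13.** *Assume (K) with $\beta>\rho$, let $\alpha=0$, and put $q=\min\{1,\lambda(\beta-\rho)\}$. Let $h_t=h_1e^{-\nu(t-1)}$, where $h_1^2\ge\xi_1$ and $0<\nu\le\sqrt q/4000$. Then, for all $N\ge1$,*

$$\frac q2\|\zeta_N-\zeta^*\|^2\le\lambda(F(\zeta_N)-F(\zeta^*))\le(2500\,h_1)^2e^{-2\nu(N-1)}.$$

*Proof.* The first inequality follows from the $(\beta-\rho)$-strong convexity of $F$.

Put $C=625^2$ and call $t$ high if $E_t\ge Ch_t^2$. The index $1$ is not high, and the result is immediate if $N$ is not high. Otherwise, let $s<N$ be the last index before $N$ that is not high. Then $E_t\le Ch_s^2$ for $t\ge s$. Hence (7) holds for $s<t\le N$, with $m=1$ and $D=625h_s\sqrt{2/q}$.

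Suppose that $h_N<h_s/4$, and let $M\le N$ be the first index with $h_M<h_s/4$. Since $e^{-\nu}\ge3/4$, we have $h_M\ge3h_s/16$ and

$$X_{s,M}=\frac{h_{s+1}-h_M}{D(1-e^{-\nu})}\ge\frac{h_s}{2\nu D}\ge2.$$

Lemma 3 gives $E_M\le e^{-5}Ch_s^2<Ch_M^2$, although $M$ is high. This contradiction shows that $h_N\ge h_s/4$. Therefore $E_N\le16Ch_N^2$. □

## 6 Conclusion

On level-bounded composite problems with $\beta\ge\rho$, a bound on the extrapolation length is enough to produce Nesterov's rate. Among nonincreasing limits without friction, exactly those of order $1/t$ do so.

The result separates the two standard safeguards. The rule $\alpha_t=\min\{1,\epsilon_t/\|d_t\|^2\}$ with the summable budget $\epsilon_t=c^2/t^2$ is accelerated. The rule $\alpha_t=\min\{1,\epsilon_t/\|d_t\|\}$ has worst-case error $\Theta(1/t)$ for every nonincreasing summable budget.

We leave open whether the logarithmic gap in Theorem 10 can be closed, and whether (B) can be dropped when $\alpha\ge3$.
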